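# Losing dimensions by gradient descent: Geometric memorization in a trained associative memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Experiments suggest that a diffusion model trained on less and less data gives up the dimensions of its manifold progressively, starting from the most salient. We prove that training produces this behavior in a solvable network: a softmax associative memory with a deep linear decoder and at least as many hidden units as examples, trained by stochastic gradient descent from a data-independent initialization. For subgaussian data in the high-dimensional limit, with suitably scaled dataset and step sizes, we determine the generated distribution and the Jacobian of the score during training. When the rescaled dataset size is then taken large, each principal direction has a sharp threshold. With fewer data, a sample copies that coordinate from a training example; with more, it draws the coordinate afresh from a Gaussian. The thresholds are explicit and give the learned dimension as a function of dataset size. High-variance directions are lost first under noise-prediction weighting over a wide range of noise levels. The order reverses if training uses only small noise, or if the decoder is removed.

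---

A diffusion model can reproduce parts of a training image while varying the rest [4]. Ross et al. [2] describe memorization as a learned manifold of smaller dimension than the true one, and that dimension can be estimated from the Jacobian of the score [3]. Achilli et al. [1] measured it in trained networks and found that it declines smoothly as the dataset shrinks. They conjectured a distinct phase, *geometric memorization*, in which the generative process loses degrees of freedom progressively, beginning with those of largest variance. They also conjectured that this loss is tied to the washed-out look of the samples in that phase.

Their theory is a heuristic analysis of the empirical score, in the spirit of [5]. The reverse process of the empirical score always ends on a training point, so it cannot describe samples that are partly copied and partly new. That requires a theory of training.

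Much is known about when training begins to memorize. Random-feature and kernel analyses separate the time scales of generalization and memorization [6, 7], and [8] finds an asymptotically Gaussian generated law in a lazy high-dimensional regime. Rank-constrained scores are analyzed in [9]. Feature learning in a memory-based architecture is studied in [10], for an isotropic target and a separate network at each noise level. Buchanan et al. [11] compare the losses of memorizing and generalizing Gaussian mixture denoisers. To our knowledge, none of these works shows that training leads to samples that copy one subspace and generate its complement.

Here we prove this for a deep version of the denoisers of [11]. *Stochastic gradient descent (SGD) breaks the learned manifold into lower-dimensional pieces through the training points, and depth and loss weighting decide which directions disappear first.* The proof has two parts. We first show that every example recruits a hidden unit of its own, after which training reduces to three scalar equations per principal direction. We then analyze these equations.

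Recruitment is a form of competitive learning [20], and the reduction uses a mean-field coupling of the kind used in [21]. The sharp transitions come from the incremental learning mechanism of deep linear networks [13, 14]. Mode-by-mode learning of the population covariance by diffusion models is treated in [15]; our results concern the later stage, in which individual examples are stored.

*Setting* - We use the variance-exploding process $x_t=y+\sqrt t\,z$ with $z\sim\mathcal N(0,I_d)$. The examples $y^1,\dots,y^N$ are independent draws from a centered distribution with covariance $\sum_i\sigma_i^2u_iu_i^\top$. The $u_i$ form an orthonormal basis, $\sigma_1\ge\dots\ge\sigma_m>0$, and $\sigma_i=0$ for $i>m$. We assume that, for a constant $K$ and all $v\in\mathbb R^d$,

$$
\mathbb E\,e^{\langle v,y\rangle}\le e^{K\|v\|^2},\qquad \mathbb P\big(\|y\|^2<d/K\big)\le e^{-d/K}. \tag{D}
$$

The Gaussian linear manifold of [1] satisfies (D) when $m$ is proportional to $d$ and its nonzero variances lie in a fixed compact subset of $(0,\infty)$.

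## 1 Results

### 1.1 A trainable associative memory

The network has $M$ hidden units, with keys $k_j\in\mathbb R^d$ and probabilities $\pi_j$. A decoder $W=W_L\cdots W_1$, made of $L$ matrices of size $d\times d$, turns keys into memories $\xi_j=Wk_j$. For $L=0$ we set $W=I$. One more $d\times d$ matrix $A$ sets the spread around each memory. With $R_t=(AA^\top+tI)^{-1}$, the model and its score are

$$
q_t=\sum_{j=1}^M\pi_j\,\mathcal N(\xi_j,AA^\top+tI),\qquad 
\nabla\log q_t(x)=R_t\Big(\sum_j\omega_j\xi_j-x\Big), \tag{1}
$$

where the attention weights $\omega_j$ sum to one and

$$
\omega_j\propto\pi_je^{\ell_j},\qquad \ell_j=\langle x,R_t\xi_j\rangle-\tfrac12\langle\xi_j,R_t\xi_j\rangle. \tag{2}
$$

This is a Dense Associative Memory [16, 17] with a skip connection. For $M\ge N$ it can represent both the score of any Gaussian and the empirical score. Since $q_t$ is the noised version of $q_0$, the reverse process started from $q_T$ returns $q_0$. A *generated sample* is therefore a draw $X\sim q_0$.

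Fix a probability measure $\nu$ on an interval $[t_0,t_1]\subset(0,\infty)$ of noise levels. The training objective is

$$
\mathcal L=-\frac1N\sum_\mu\int\nu(dt)\,\mathbb E_z\log q_t(y^\mu+\sqrt t\,z). \tag{3}
$$

Up to a constant, this is score matching with weight $\nu([0,t])$ at time $t$ (Section 3.2). Uniform $\nu$ gives a weight proportional to $t-t_0$ on $[t_0,t_1]$, which is the noise-prediction weighting up to the cutoff.

Training starts from $A=W_1=\dots=W_L=I$, $k_j=0$ and $\pi_j=1/M$. It visits the examples cyclically, one per step, for $S$ steps, where $S$ is a multiple of $N$. A step on example $\mu$ is:

1. Draw fresh $t\sim\nu$ and $z\sim\mathcal N(0,I)$, and set $x=y^\mu+\sqrt t\,z$.
2. Draw a hidden unit $j$ with probability $\omega_j$.
3. Take a gradient step on $-\log\mathcal N(x;Wk_j,AA^\top+tI)$, with step size $\eta$ for $k_j$ and $\gamma$ for $A,W_1,\dots,W_L$.
4. Set each $\pi_i$ proportional to $1/M$ plus the number of times unit $i$ has been drawn.

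Steps 1–3 use an unbiased gradient of the $\mu$-th term of (3). The network receives neither the index $\mu$ nor the directions $u_i$.

We fix $K,\nu,L$ and let $d\to\infty$ with

$$
d^{3/2}\le N\le M,\qquad \log M=o\big(\min(\eta^{-1},\eta^2d)\big),\qquad \frac{\gamma N}{\eta}\to n,\qquad \gamma S\to s. \tag{S}
$$

For example, one can take $\eta=d^{-1/3}$ and $M$ polynomial in $d$. The constants $n,s\in(0,\infty)$ are the rescaled dataset size and training time.

### 1.2 Exact solution of the training dynamics

Let $g_1(a)=\int(a^2+t)^{-1}\nu(dt)$ and $g_2(a)=\int(a^2+t)^{-2}\nu(dt)$. For each $\sigma\ge0$, consider the following equations in the variable $s$:

$$
\begin{aligned}
\dot\beta&=n^{-1}g_1(a)\,w^L(1-c),\\
\dot w&=\sigma^2g_1(a)\,w^{L-1}\beta\,(1-c),\\
\dot a&=g_2(a)\,a\,\big(\sigma^2(1-c)^2-a^2\big),
\end{aligned}
\qquad c=w^L\beta. \tag{4}
$$

The initial values are $\beta=0$ and $w=a=1$. For $L=0$, drop the second equation and keep $w=1$. Write $\beta_i,w_i,a_i,c_i$ for the solution with $\sigma=\sigma_i$.

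Let $J(x,t)$ denote either the Jacobian of the score or the smoothed Jacobian of [1]. The latter has columns $[\nabla\log q_t(x+\sqrt t\,e_j)-\nabla\log q_t(x)]/\sqrt t$.

**Theorem 1.** *Assume (D) and (S). With probability tending to one, the trained network has the following properties.*

*(a) A generated sample $X$ can be coupled with a uniform index $\mu\in\{1,\dots,N\}$ and an independent $\chi\sim\mathcal N(0,I_d)$ so that*

$$
X=\sum_{i=1}^d\Big(c_i(s)\,\langle u_i,y^\mu\rangle+a_i(s)\,\chi_i\Big)u_i+\Delta,\qquad \sup_{\|v\|=1}\mathbb E\langle v,\Delta\rangle^2=o(1). \tag{5}
$$

*The expectation is conditional on the data and the training run.*

*(b) Fix $t>0$ and draw $x\sim q_t$. With probability tending to one,*

$$
J(x,t)=-\sum_{i=1}^d\frac{u_iu_i^\top}{a_i(s)^2+t}+o(1)\quad\text{in operator norm.} \tag{6}
$$

*If $M>N$, this also holds at $x=0$.*

Thus $c_i$ is the copied fraction of coordinate $i$, and $a_i$ is the amplitude of the fresh randomness left in it. The same $a_i$ appears in (5) and (6). In this model the static Jacobian measures exactly the freedom that the sampler retains, a link of the kind conjectured in [1].

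### 1.3 Geometric memorization

Define

$$
f(\sigma)=\int\frac{\sigma\,\nu(dt)}{\sigma^2+t},\qquad
T_n=\begin{cases}\frac14\sqrt n\,\log n,&L=1,\\[2pt] \Lambda_L\sqrt n,&L\ge2,\end{cases}
\qquad \Lambda_L=\int_0^\infty\frac{d\vartheta}{\cosh^{L-1}\vartheta}.
$$

Following the Normal Bundle method [1, 3], we define the *learned dimension* $\hat m$ as the number of singular values of $tJ(x,t)$ below $1/2$, with $x$ as in Theorem 1(b).

**Theorem 2.** *Let $L\ge1$. Assume (D), and that $\sigma_m\ge\sigma_-$ for a constant $\sigma_->0$. Fix $\tau>0$, $\delta\in(0,1)$ and $t\in(0,\sigma_-^2)$. For every sufficiently large fixed $n$, under (S) with $s=\tau T_n$, the following hold with probability tending to one, in the coupling of Theorem 1.*

*(a) Every direction with $\tau f(\sigma_i)\ge1+\delta$ is copied from the same example $y^\mu$:*

$$\mathbb E\,\langle u_i,X-y^\mu\rangle^2\le\delta.$$

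*(b) Every direction with $\tau f(\sigma_i)\le1-\delta$ is generated afresh with its true variance:*

$$\mathbb E\,\big(\langle u_i,X\rangle-\sigma_i\chi_i\big)^2\le\delta.$$

*(c) The learned dimension satisfies*

$$\#\{i\le m:\tau f(\sigma_i)\le1-\delta\}\ \le\ \hat m\ \le\ \#\{i\le m:\tau f(\sigma_i)<1+\delta\}.$$

Up to these errors and the directions near the threshold, the generated distribution lives on $N$ parallel affine subspaces of dimension $\hat m$, one through each training point. For Gaussian data, $\hat m=m$ is generalization and $\hat m=0$ is exact copying.

The experiment of [1] fixes the training procedure and varies $N$. For $L\ge2$, the condition $\tau f(\sigma_i)<1$ reads $N>N_i$, and Theorem 2 gives

$$
\hat m(N)=\#\{i\le m:N_i<N\},\qquad N_i=\frac{\gamma\eta S^2}{\Lambda_L^2}\,f(\sigma_i)^2. \tag{7}
$$

The relative error in the thresholds vanishes as $d\to\infty$ and then $n\to\infty$. The dimension curve is the counting function of a transformed data spectrum. It is gradual when the values $f(\sigma_i)$ are spread out, even though each direction is lost abruptly.

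### 1.4 Which dimensions are lost first

With a decoder, directions are lost in decreasing order of $f(\sigma_i)$. Three choices of $\nu$ show the possibilities.

- **Noise prediction.** For uniform $\nu$,
$$(t_1-t_0)f'(\sigma)=\log\frac{\sigma^2+t_1}{\sigma^2+t_0}+\frac{2\sigma^2}{\sigma^2+t_1}-\frac{2\sigma^2}{\sigma^2+t_0}.$$
This is positive on $[0,\sigma_1]$ when $t_1\ge e^2(\sigma_1^2+t_0)$. High-variance directions are then lost first, as conjectured in [1].
- **Small noise only.** If $t_1<\sigma_m^2$, then $f$ decreases on $[\sigma_m,\infty)$. Low-variance directions are lost first.
- **Power laws.** Let $\nu(dt)\propto t^{\alpha-1}dt$ with $0<\alpha<1$. As $t_0\to0$ and $t_1\to\infty$, the ratio $f(\sigma)/f(1)$ tends to $\sigma^{2\alpha-1}$. The order changes at $\alpha=1/2$, which is the weighting of flow matching [18].

Without a decoder, no choice of $\nu$ gives the conjectured order.

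**Theorem 3.** *Let $L=0$, fix $\sigma,\tau>0$, and let $\rho_*$ solve $\rho_*'=-f(\rho_*)$ with $\rho_*(0)=\sigma$. As $n\to\infty$, the solution of (4) satisfies*

$$a(\tau n)\to\rho_*(\tau),\qquad c(\tau n)\to1-\rho_*(\tau)/\sigma.$$

*For every $\nu$, the limit of $c$ is strictly decreasing in $\sigma$, and the limit of $a$ is strictly increasing in $\sigma$.*

The networks with $L=0$ and $L\ge1$ represent the same scores and minimize the same loss. Their different orders are an effect of the training dynamics alone.

### 1.5 Comparison with the observations

The synthetic experiment of [1] uses $m_1$ directions of large variance and $m_2$ of small variance. Its signature of geometric memorization is a spectral gap at dimension $m_2$, which the true score does not have. Take the high-dimensional version of these data, with noise prediction as above. As $N$ decreases, (7) gives $\hat m=m_1+m_2$, then $m_2$, then $0$.

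The solution also yields a loss of contrast. By (5) and the law of large numbers, the generated variance along a given $u_i$ is $c_i^2\sigma_i^2+a_i^2+o(1)$ in probability.

**Proposition 4.** *Fix $L\ge0$ and $\sigma,\delta>0$. There are $s_0,n_0$ such that, for all $s\ge s_0$ and $n\ge n_0$, the solution of (4) satisfies*

$$\big|\,c^2\sigma^2+a^2-\sigma^2\big(1-2c(1-c)\big)\big|\le\delta.$$

*Moreover, $c(s_0)\le\delta$, and $c$ increases to $1$ as $s\to\infty$.*

For large $n$, the variance of a direction therefore falls to half its true value while it is being memorized, and then recovers. Noor et al. [12] measured a power deficit of this kind in U-Nets, and explained it by assuming a partial pull toward a training sample. Here that pull is derived from SGD.

## 2 Discussion

In the network (1), geometric memorization is a phase of the generated distribution, reached by training from a data-independent start. Theorem 2 locates the phase, identifies the copied subspace, and gives the learned dimension. It also qualifies the conjecture of [1]: salient features go first with a decoder and enough weight on large noise, and removing either ingredient reverses the order. If the copied subspace carries little of the total variance, a sample can stay far from its source example in Euclidean distance while reproducing that example's coordinates on the subspace.

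The results have definite limits. They concern one architecture, whose only nonlinearity in $x$ is the softmax, trained with two step sizes and a sampled hidden unit. They require $M\ge N$ and a manifold dimension proportional to $d$. The sharp thresholds take $n\to\infty$ after $d\to\infty$. For non-Gaussian data, the uncopied coordinates reproduce only the mean and covariance.

We prove nothing about U-Nets. In (7) the number of steps needed to memorize grows as $\sqrt N$, whereas it grows as $N$ in Theorem 3 and in the experiments of [6]. Changing the loss weighting and observing the order of memorization would test which mechanism operates in practical networks.

## 3 Methods

### 3.1 Data models and concentration

In Sections 3.1–3.3, $C$ and $\kappa$ denote positive constants that may change from line to line. They may depend on $K,\nu,L,n,s$, but not on $d$. Matrix norms are operator norms, and $[v^\mu]$ is the matrix with columns $v^\mu$.

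We take $n=\gamma N/\eta$ and $s=\gamma S$ exactly. This is harmless, since the constants are locally uniform in $(n,s)$ and the solution of (4) is continuous in $(n,s,\sigma)$. Condition (D) gives $\sigma_1^2\le2K$. For large $d$, condition (S) gives $\eta\ge d^{-1/2}$, $S+N\le M^2$, and

$$\varepsilon:=\eta^{1/4}+\sqrt{\eta\log M}\to0.$$

Call a random vector $V$ *$\lambda$-subgaussian* if $\mathbb Ee^{\langle v,V\rangle}\le e^{\lambda^2\|v\|^2}$ for all $v$. We use three standard consequences of the Chernoff and Bernstein inequalities and a union bound over nets [22, Chapters 2 and 4].

- **(P1)** If $V$ is $\lambda$-subgaussian and $v$ is fixed, then $|\langle v,V\rangle|\le C\lambda\|v\|\sqrt{\log M}$ except with probability $M^{-10}$.
- **(P2)** A matrix with $b\ge1$ independent $\lambda$-subgaussian columns of length at most $2d$ has norm at most $C\lambda(\sqrt d+\sqrt b)$, except with probability $e^{-d}$.
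- **(P3)** Let $G$ be a random $d\times d$ matrix such that $v^\top Gv'$ has bounded subexponential norm, uniformly over unit vectors $v,v'$. The average of $b\ge d$ independent copies is within $C\sqrt{d/b}$ of $\mathbb EG$, except with probability $e^{-d}$.

Each is applied at most $CM^3$ times, so all applications hold together with probability tending to one.

### 3.2 Training details

Let $\hat p_t$ be the noised empirical distribution. The relative de Bruijn identity [19] states that

$$\frac d{dt}\mathrm{KL}(\hat p_t\|q_t)=-\frac12\,\mathbb E_{\hat p_t}\|\nabla\log\hat p_t-\nabla\log q_t\|^2.$$

The divergence tends to zero as $t\to\infty$. Integrating gives the equivalence mentioned after (3), which is due to Kingma and Gao [18]:

$$\mathcal L=\frac12\int_0^\infty\nu([0,t])\,\mathbb E_{\hat p_t}\|\nabla\log\hat p_t-\nabla\log q_t\|^2\,dt+\text{const}.$$

Collect the shared parameters in $\theta=(A,W_1,\dots,W_L)$, with the maximum of the operator norms. Write $\zeta=(x,k)$ and $r=x-Wk$, where $k$ is the selected key. Step 3 of the algorithm is

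$$k\leftarrow k+\eta H(\theta,t)\zeta,\qquad \theta\leftarrow\theta+\gamma G(\theta,t,\zeta),$$

where

$$
\begin{aligned}
H\zeta&=W^\top R_tr,\qquad G_A=-R_tA+(R_tr)(A^\top R_tr)^\top,\\
G_{W_l}&=\big((W_L\cdots W_{l+1})^\top R_tr\big)\,(W_{l-1}\cdots W_1k)^\top.
\end{aligned}\tag{8}
$$

Each component of $G$ has the form $F_0+(F_1\zeta)(F_2\zeta)^\top$, with matrices $F_i(\theta,t)$. For bounded $\theta$ and $t\in[t_0,t_1]$, the matrices $H,F_0,F_1,F_2$ and their $t$-derivatives are bounded and Lipschitz in $\theta$, uniformly in $d$. This follows from $\|R_t\|\le1/t_0$, $\partial_tR_t=-R_t^2$, and the resolvent identity.

Each step applies a different matrix to its example. The next lemma controls the effect in operator norm.

**Lemma 5.** *Let $F$ be one of $H,F_1,F_2$. Let $\theta,\theta',\theta^\mu$ lie in a fixed bounded set, with $\|\theta^\mu-\theta\|\le h$ for all $\mu$. For any $t^\mu\in[t_0,t_1]$ and $Z=[\zeta^\mu]$,*

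$$
\begin{aligned}
\big\|[F(\theta^\mu,t^\mu)\zeta^\mu]\big\|&\le C(1+h\sqrt d)\,\|Z\|,\\
\big\|[(F(\theta^\mu,t^\mu)-F(\theta',t^\mu))\zeta^\mu]\big\|&\le C(\|\theta-\theta'\|+h\sqrt d)\,\|Z\|.
\end{aligned}
$$

*Proof.* Replacing every $\theta^\mu$ by $\theta$ changes either matrix by at most $Ch\|Z\|_F\le Ch\sqrt{2d}\,\|Z\|$ in Frobenius norm. Next, any continuously differentiable matrix function $\Phi$ satisfies

$$[\Phi(t^\mu)\zeta^\mu]=\Phi(t_0)Z+\int_{t_0}^{t_1}\Phi'(t)\,Z\,\mathrm{diag}(\mathbf 1_{t^\mu>t})\,dt.$$

Apply this to $\Phi=F(\theta,\cdot)$ and to $\Phi=F(\theta,\cdot)-F(\theta',\cdot)$. ∎

### 3.3 Theory details: proof of Theorem 1

#### 3.3.1 The reference trajectory

Equations (4) imply

$$\dot c=g_1(a)(1-c)\big(w^{2L}/n+L\sigma^2w^{2L-2}\beta^2\big). \tag{9}$$

Hence $c<1$, the functions $\beta$ and $w$ are nondecreasing, and $0\le\beta\le c$. For $L\ge1$, differentiation gives the conservation law

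$$w^2=1+n\sigma^2\beta^2. \tag{10}$$

Also $0<a\le\max(1,\sigma)$. The solution is therefore bounded and global, and by (9), $c$ increases strictly to $1$. On bounded time intervals, $1-c\ge\kappa$ uniformly over $\sigma^2\le2K$.

Number the passes through the data by $p=0,\dots,S/N$. The last is an extra pass, whose starting state is the trained network. One pass takes rescaled time $\gamma N=n\eta$, so $p\le C/\eta$. Write $t_p^\mu,z_p^\mu,x_p^\mu$ for the draws at the visit of example $\mu$ in pass $p$.

Evaluate (4) at time $pn\eta$, and form the following matrices, all diagonal in the basis $(u_i)$. The tuple $\bar\theta_p$ has eigenvalues $a_i$ in its $A$-component and $w_i$ in each decoder layer. Its decoder and resolvent are $\bar W_p$ and $\bar R_{p,t}$. The matrices $B_p$ and $P_p=\bar W_pB_p$ have eigenvalues $\beta_i$ and $c_i$.

Put $\bar\zeta_p^\mu=(x_p^\mu,B_py^\mu)$. Its residual is $(I-P_p)y^\mu+\sqrt{t_p^\mu}\,z_p^\mu$. Taking expectations in (8) and comparing with (4) gives

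$$\mathbb E\,G(\bar\theta_p,t_p^\mu,\bar\zeta_p^\mu)=\dot{\bar\theta}_p.$$

Define reference keys by

$$\tilde k_p^\mu=\eta\sum_{p'<p}H(\bar\theta_{p'},t_{p'}^\mu)\,\bar\zeta_{p'}^\mu=\tilde B_p^\mu y^\mu+\varphi_p^\mu,\qquad
\tilde B_p^\mu=\eta\sum_{p'<p}\bar W_{p'}\bar R_{p',t_{p'}^\mu}(I-P_{p'}).$$

Given all the noise levels, $\varphi_p^\mu$ is a centered Gaussian vector with covariance at most $Cp\eta^2I$. It depends only on the earlier noise vectors of example $\mu$.

Each eigenvalue of $\tilde B_p^\mu$ is a sum of $p$ independent terms in $[\kappa\eta,C\eta]$. Its mean is a Riemann sum for $\beta_i(pn\eta)$, with error $O(\eta)$. By Hoeffding's inequality and a union bound over $(i,\mu,p)$, with probability tending to one,

$$\kappa p\eta I\preceq\tilde B_p^\mu\preceq Cp\eta I,\qquad \|\tilde B_p^\mu-B_p\|\le C\varepsilon. \tag{11}$$

By (D) and (P2), we may also assume

$$d/K\le\|y^\mu\|^2\le Cd,\qquad \|\bar\zeta_p^\mu\|\le C\sqrt d,\qquad \|\varphi_p^\mu\|\le C\eta\sqrt{pd}. \tag{12}$$

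Let $b=\lceil d/\sqrt\eta\rceil$, which is at most $N$ for large $d$. Partition $\{1,\dots,N\}$ into consecutive blocks of size between $b$ and $2b$. Given noise levels satisfying (11), the vectors $\tilde k_p^\mu-B_py^\mu$ are independent across $\mu$ and $C\varepsilon$-subgaussian. By (P2) and (P3), for every pass $p$ and block $\mathcal I$,

$$\big\|[\bar\zeta_p^\mu]_{\mu\in\mathcal I}\big\|\le C\sqrt b,\qquad \big\|[\tilde k_p^\mu-B_py^\mu]_{\mu\in\mathcal I}\big\|\le C\varepsilon\sqrt b, \tag{13}$$

$$\Big\|\frac1{|\mathcal I|}\sum_{\mu\in\mathcal I}G(\bar\theta_p,t_p^\mu,\bar\zeta_p^\mu)-\dot{\bar\theta}_p\Big\|\le C\varepsilon. \tag{14}$$

Here (P3) applies because each $v^\top Gv'$ is a bounded term plus a product of two subgaussian variables.

#### 3.3.2 Training with assigned units

Consider the *assigned process*, which uses the same data and noise but always selects unit $\mu$ for example $\mu$. Let $\theta_p^\mu$ and $k_p^\mu$ be its shared parameters and its $\mu$-th key just before the visit of $\mu$ in pass $p$. Put $\zeta_p^\mu=(x_p^\mu,k_p^\mu)$.

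**Lemma 6.** *On the event (11)–(14), for large $d$ and all $p,\mu,\mathcal I$,*

$$\|\theta_p^\mu-\bar\theta_p\|\le C\varepsilon,\qquad \big\|[k_p^\mu-B_py^\mu]_{\mu\in\mathcal I}\big\|\le C\varepsilon\sqrt b,\qquad \|k_p^\mu-\tilde k_p^\mu\|\le C\varepsilon\,p\eta\sqrt d.$$

*Proof.* Let $\theta_{p,\mathcal I}$ be the shared parameters at the start of a block, and set

$$\mathcal E(p,\mathcal I)=\|\theta_{p,\mathcal I}-\bar\theta_p\|+b^{-1/2}\big\|[k_p^\mu-B_py^\mu]_{\mu\in\mathcal I}\big\|.$$

*Motion within a block.* Suppose $\mathcal E(p,\mathcal I)\le1$. Then $\|[\zeta_p^\mu]_{\mu\in\mathcal I}\|\le C\sqrt b$ by (13). Suppose also that the parameters used so far in this block are within $d^{-1/2}$ of $\theta_{p,\mathcal I}$. Each component of their accumulated increment has the form

$$\gamma\Big(\sum_\mu F_0+[F_1\zeta_p^\mu]\,[F_2\zeta_p^\mu]^\top\Big).$$

By Lemma 5, its norm is at most $C\gamma b$. Since $N\ge d^{3/2}$, we have $\gamma b\le C\sqrt{\eta/d}=o(d^{-1/2})$. By induction over the steps, the parameters stay within $C\gamma b$ of $\theta_{p,\mathcal I}$ throughout the block, including its end.

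*Comparison within a block.* Apply Lemma 5 with $h=C\gamma b$, so that $h\sqrt d\le C\varepsilon$. Omitting the argument $t_p^\mu$, we get for $F\in\{H,F_1,F_2\}$

$$\big\|[F(\theta_p^\mu)\zeta_p^\mu-F(\bar\theta_p)\bar\zeta_p^\mu]_{\mu\in\mathcal I}\big\|\le C\sqrt b\,\big(\mathcal E(p,\mathcal I)+\varepsilon\big). \tag{15}$$

The product form of $G$ and the Lipschitz bound on $F_0$ then give

$$\Big\|\sum_{\mu\in\mathcal I}\big(G(\theta_p^\mu,\zeta_p^\mu)-G(\bar\theta_p,\bar\zeta_p^\mu)\big)\Big\|\le Cb\,\big(\mathcal E(p,\mathcal I)+\varepsilon\big). \tag{16}$$

*Accumulation.* Suppose $\mathcal E\le1$ for all blocks preceding $(p,\mathcal I)$ in time. For the shared parameters, sum (14) and (16) over the completed passes, each of which has at most $N/b$ blocks. The Riemann sum of $\dot{\bar\theta}$ has error $O(\eta)$, and the current pass has moved the parameters by $O(\gamma N)=O(\eta)$. For the keys, use (13), (15), and the identity

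$$k_p^\mu-\tilde k_p^\mu=\eta\sum_{p'<p}\big(H(\theta_{p'}^\mu)\zeta_{p'}^\mu-H(\bar\theta_{p'})\bar\zeta_{p'}^\mu\big). \tag{17}$$

Together these yield, for this block and every earlier one,

$$\mathcal E(p,\mathcal I)\le C\varepsilon+C\eta\sum_{p'<p}\max_{\mathcal I'}\mathcal E(p',\mathcal I').$$

Since $p\eta\le C$, the discrete Grönwall inequality gives $\mathcal E(p,\mathcal I)\le C\varepsilon<1$. This closes the induction over blocks and proves the first two bounds.

Finally, (11) and (12) give $\|\tilde k_p^\mu-B_py^\mu\|\le C\varepsilon\sqrt d$. Each summand in (17) thus has norm at most $C\varepsilon\sqrt d+C\|k_{p'}^\mu-\tilde k_{p'}^\mu\|$. A second use of Grönwall's inequality proves the third bound. ∎

#### 3.3.3 Every example recruits its own unit

**Lemma 7.** *With probability tending to one, the actual training run equals the assigned process after a relabeling of the units.*

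*Proof.* Units that have never been drawn are identical and have $\ell_j=0$. We may therefore label units in order of first selection. In pass $0$, call a unit *correct* if it has never been drawn. In later passes, the only correct unit for example $\mu$ is unit $\mu$.

The two processes agree until an incorrect unit is drawn. We show that, along the assigned process, a correct logit exceeds every incorrect logit by $\kappa\eta^2d$.

*Pass $0$.* A correct unit exists because $M\ge N$. By Lemma 6, all shared matrices are $I+o(1)$. An occupied unit $j<\mu$ therefore has

$$\xi_j=\frac{\eta}{1+t_0^j}\big(x_0^j+o(\sqrt d)\big).$$

By (12) and (P1), $\|x_0^j\|^2\ge d/K-C\sqrt{d\log M}$. Hence $\kappa\eta\sqrt d\le\|\xi_j\|\le C\eta\sqrt d$.

Example $\mu$ has not been seen before. Given the past and the current noise level, $x_0^\mu$ is $C$-subgaussian and $R_t\xi_j$ is fixed. By (P1) and (S),

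$$\ell_j\le C\eta\sqrt{d\log M}-\kappa\eta^2d\le-\tfrac12\kappa\eta^2d.$$

*Passes $1\le p<S/N$.* Put $\lambda=p\eta$. Every occupied key has received $p$ or $p+1$ updates. Let $\tilde k^j$ be its corresponding reference key, and put $\bar\xi_j=\bar W_p\tilde k^j$. By (11), (12) and Lemma 6,

$$\|\bar\xi_j\|\le C\lambda\sqrt d,\qquad \|\xi_j-\bar\xi_j\|\le C\varepsilon\lambda\sqrt d.$$

Replacing $\xi_j$ by $\bar\xi_j$ and $R_t$ by $\bar R=\bar R_{p,t}$ in (2) changes each logit by $o(\lambda d)$.

Condition on all noise levels. For $j\ne\mu$, the vector $\bar\xi_j$ is independent of $x_p^\mu$. By (P1), $\ell_j\le C\lambda\sqrt{d\log M}+o(\lambda d)=o(\lambda d)$.

For $j=\mu$, drop the indices and write $\bar\xi=Qy+\bar W\varphi$, with $Q=\bar W\tilde B$. By (11), $\kappa\lambda I\preceq Q\preceq\frac32I$. Also $Q$ commutes with $\bar R$. The reference logit equals

$$
\big\langle y,\bar R\,(Q-\tfrac12Q^2)\,y\big\rangle+\sqrt t\,\langle z,\bar R\bar\xi\rangle+\langle(I-Q)y,\bar R\bar W\varphi\rangle-\tfrac12\langle\bar W\varphi,\bar R\bar W\varphi\rangle.
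$$

The first term is at least $\kappa\lambda d$, since $Q-\frac12Q^2\succeq Q/4$. The vectors $y,z,\varphi$ are conditionally independent, so the next two terms are $O(\lambda\sqrt{d\log M})$ by (P1). The last is $O(\eta\lambda d)$ by (12). The correct logit thus leads all others by $\kappa\lambda d\ge\kappa\eta^2d$.

*Conclusion.* Every ratio $\pi_j/\pi_{j'}$ is at most $1+MS$. Given data and noise satisfying the bounds above, the probability of ever drawing an incorrect unit is at most $SM(1+MS)e^{-\kappa\eta^2d}$. This tends to zero by (S). ∎

#### 3.3.4 Generated samples and the Jacobian

Let $P=P_{S/N}$, and let $\bar A$ be the $A$-component of $\bar\theta_{S/N}$. By Lemmas 6 and 7, $\|A-\bar A\|\le C\varepsilon$ and $\|\xi_\mu-Py^\mu\|\le C\varepsilon\sqrt d$ for all $\mu\le N$. The other memories are zero.

Write $\xi_\mu-Py^\mu=W(k^\mu-By^\mu)+(W-\bar W)By^\mu$. Lemma 6 and (13) bound the matrix of these vectors on each block by $C\varepsilon\sqrt b$. Summing squared norms over blocks gives

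$$\frac1N\big\|[\xi_\mu-Py^\mu]_{\mu\le N}\big\|^2\le C\varepsilon^2. \tag{18}$$

The final $\pi$ is the uniform law on $\{1,\dots,N\}$ with weight $S/(S+1)$, mixed with the uniform law on all units. We can therefore write $X=\xi_j+A\sum_i\chi_iu_i$, where $j=\mu$ except with probability at most $1/N$. The error in (5) is

$$\Delta=\xi_j-Py^\mu+(A-\bar A)\sum_i\chi_iu_i.$$

By (18), its second moment in any unit direction is at most $C\varepsilon^2+Cd/N=o(1)$. This proves Theorem 1(a).

For (b), constants may also depend on $t$. Since $s>0$, we have $P\succeq\kappa I$. By (12) and (P1), distinct examples are at distance at least $\kappa\sqrt d$ from each other and from zero. Hence $\kappa\sqrt d\le\|\xi_j-\xi_\mu\|\le C\sqrt d$ for all $\mu\le N$ and $j\ne\mu$.

Except with probability $1/N$, a draw from $q_t$ has the form $x=\xi_\mu+R_t^{-1/2}z$ with $\mu\le N$. At any point $x+v$ with $\|v\|\le\sqrt t$, (P1) gives, for all $j\ne\mu$,

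$$\ell_j-\ell_\mu=\big\langle R_t^{-1/2}z+v,\,R_t(\xi_j-\xi_\mu)\big\rangle-\tfrac12\big\|R_t^{1/2}(\xi_j-\xi_\mu)\big\|^2\le-\kappa d.$$

The Jacobian of (1) is $-R_t+R_t\,\mathrm{Cov}_\omega(\xi)\,R_t$. It therefore equals $-R_t+O(e^{-\kappa d})$ on the whole ball. Integrating along segments gives the same estimate for the smoothed Jacobian, at the cost of a factor $\sqrt d$. Together with $\|A-\bar A\|=o(1)$, this proves (6).

If $M>N$, consider the ball around $x=0$. There the occupied units have $\ell_j\le-\kappa d$, while the unused ones have $\ell_j=0$ and share the memory $\xi_j=0$. The same conclusion follows. ∎

### 3.4 Analysis of the limiting equations

We now let $n\to\infty$. In this section, constants and error terms are uniform over $\sigma$ in a compact subset of $(0,\infty)$, and constants do not depend on $n$ or $s$. Put $\rho=\sigma(1-c)$, which decreases from $\sigma$ to zero. Since $a$ is bounded, $g_1(a)$ and $g_2(a)$ lie in $[\kappa,C]$.

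**Lemma 8.** *For every $h\in(0,1)$ there are $s_h,n_h$ such that $|a-\rho|\le h$ whenever $s\ge s_h$ and $n\ge n_h$.*

*Proof.* We first show that, for $n\ge1$,

$$0\le\dot c\le Cn^{-1/(L+1)}. \tag{19}$$

For $L=0$ this is immediate from (9). For $L\ge1$, equations (9) and (10) give $\dot c\le Cw^{2L}/n$. Also $w^{2L}(w^2-1)=n\sigma^2c^2\le n\sigma^2$, so $w^{2L+2}\le Cn$. This gives (19).

Next, $a(s)<\rho(s)$ implies $a(s)\ge1$. Indeed, $a-\rho$ is increasing wherever it is negative. It must then have been negative since time zero, so $a$ has only increased.

Consequently, $|a-\rho|\ge h$ implies $a\ge h$. At such times,

$$\frac d{ds}|a-\rho|\le-g_2(a)\,a\,(a+\rho)\,|a-\rho|+|\dot\rho|\le-\kappa h^3+Cn^{-1/(L+1)}.$$

For large $n$, the difference reaches $[0,h]$ within time $C/h^3$ and cannot leave it. ∎

*Proof of Proposition 4.* Lemma 8 lets us replace $a$ by $\sigma(1-c)$, with arbitrarily small error. By (19), $c(s_0)\to0$ as $n\to\infty$. The convergence $c\uparrow1$ was shown in Section 3.3.1. ∎

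*Proof of Theorem 2.* By (10), we can write $w=\cosh\vartheta$ and $\sigma\sqrt n\,\beta=\sinh\vartheta$. Equations (4) give

$$c=\frac{\sinh\vartheta\,\cosh^L\vartheta}{\sigma\sqrt n},\qquad \dot\vartheta=\frac{g_1(a)\,\rho}{\sqrt n}\,\cosh^{L-1}\vartheta.$$

For fixed $c_0\in(0,1)$, let $s(c_0)$ be the time at which $c=c_0$. At that time, $\vartheta=\frac{\log n}{2(L+1)}+O(1)$. Separating variables gives

$$\int_0^{s(c_0)}g_1(a)\,\rho\,ds=\sqrt n\int_0^{\vartheta}\frac{d\vartheta'}{\cosh^{L-1}\vartheta'}=(1+o(1))\,T_n. \tag{20}$$

The leading term does not depend on $c_0$.

Fix a small $h>0$. Until time $s(1-h)$, the integrand on the left is at least $\kappa h$. Subtracting (20) at $c_0=h$ from (20) at $c_0=1-h$ gives

$$s(1-h)-s(h)=o(T_n).$$

Between the times $s_h$ and $s(h)$, Lemma 8 gives $a=\sigma+O(h)$, and $\rho=\sigma+O(h)$. The integrand there is $\sigma g_1(\sigma)+O(h)=f(\sigma)+O(h)$. The interval $[0,s_h]$ contributes $o(T_n)$. Hence

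$$s(h)/T_n=1/f(\sigma)+O(h)+o(1).$$

Since $h$ is arbitrary and $c$ is increasing, $s(c_0)/T_n\to1/f(\sigma)$ for every $c_0\in(0,1)$.

Combining this with Lemma 8, at time $s=\tau T_n$ we obtain

$$
(c,a)\to\begin{cases}(1,0),&\tau f(\sigma)\ge1+\delta,\\ (0,\sigma),&\tau f(\sigma)\le1-\delta,\end{cases}
$$

uniformly over such $\sigma\in[\sigma_-,\sqrt{2K}]$. For $\sigma_i=0$, the coordinate $\langle u_i,y^\mu\rangle$ vanishes, and $\dot a=-g_2(a)a^3$ gives $a(\tau T_n)\to0$. Parts (a) and (b) now follow from (5).

By (6) and Weyl's inequality, the singular values of $tJ$ are within $o(1)$ of the numbers $t/(a_i^2+t)$. These are close to $1$ for the directions in (a) and for $i>m$. For the directions $i\le m$ in (b), they are bounded above by a constant smaller than $1/2$, because $t<\sigma_-^2$. This proves (c). ∎

*Proof of Theorem 3.* For $L=0$, in the time variable $\tau=s/n$, we have $\rho'=-g_1(a)\rho$. By Lemma 8, this equals $-f(\rho)+O(h)$ after time $s_h/n$. Since $f$ is Lipschitz and $h$ is arbitrary, Grönwall's inequality gives $\rho\to\rho_*$. Lemma 8 then gives $a\to\rho_*$.

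Solutions of $\rho_*'=-f(\rho_*)$ cannot cross, so $\rho_*(\tau)$ is positive and strictly increasing in $\sigma$. Finally,

$$\frac{\rho_*(\tau)}\sigma=\exp\Big(-\int_0^\tau g_1(\rho_*(\tau'))\,d\tau'\Big).$$

As $g_1$ is strictly decreasing on $(0,\infty)$, this ratio is strictly increasing in $\sigma$. ∎
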